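\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath, amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Sub-group Secret Key Generation\\ When the Helpers Speak First}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We study a pair-wise independent network whose helping terminals must
finish their public transmissions before it is known which two
terminals want a secret key. A pair named in advance can obtain its
max-flow rate. We ask what fraction of this rate can still be
guaranteed to every pair, and obtain three results. 1) Over networks
in which the max-flow rates take at most $k$ positive values, the
infimum of this fraction is exactly $1/(2k)$. 2) Over networks with
$m$ terminals, the infimum is $\Theta(1/\log m)$. 3) For layered
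multicast in undirected networks with $m$ nodes, the cut-set bound can
exceed the network coding capacity by a factor $\Omega(\log m)$. The
examples are series-parallel. The upper bounds on the key rates allow
arbitrary interactive and nonlinear discussion, and allow the
designated pair to keep talking. They rest on an information
inequality for three nested cuts.
\end{abstract}

\section{Introduction}

Maurer \cite{Mau93} and Ahlswede and Csisz\'{a}r \cite{AhlCsi93}
showed how two terminals can turn correlated observations into a
secret key by public discussion. Csisz\'{a}r and Narayan
\cite{CsiNar04} found the largest key rate for any group of terminals
assisted by helpers. The tightness of their partition bound on this
rate is studied in \cite{Cha08}, \cite{PatBha26}.

Ye and Reznik \cite{YeRez07} introduced the pair-wise independent
network, which has a separate source on each link. They proved that
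the key capacity of two designated terminals is the maximal flow
between them, and they generated a key for all terminals from spanning
trees. An optimal packing of spanning trees attains the capacity of
the whole group \cite{Nit10}, and a packing of Steiner trees attains
at least half the capacity of any sub-group \cite{NitNar10}. Such
protocols are also used to analyze quantum key distribution networks
\cite{Tru25}. In all these works the helpers know whom they are
helping.

In this paper, the helpers speak first and the pair is designated
afterwards. This is the situation of relays that process their key
material ahead of demand and then go off-line. The max-flow protocol
of \cite{YeRez07} cannot be used, because the flow depends on the
pair. The group key protocol of \cite{YeRez07} can be used, but it
holds every pair to the rate of the most weakly connected terminal.
We ask how far one can improve on it. Only one pair is ever served,
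so the keys prepared for different pairs may overlap freely, and one
might hope to give every pair a constant fraction of its maximal flow.

Our main contribution is to show that no protocol does so, and to
determine the loss. If the maximal flows take at most $k$ positive
values, the worst-case loss is a factor of exactly $2k$
(Corollary~\ref{cor:2k}). If each value divides the next, we find all
the rate vectors that can be guaranteed (Theorem~\ref{thm:region}).
With $m$ terminals, the worst-case loss lies between
$\frac14\log_2 m$ and $8\ln m$ (Theorem~\ref{thm:log}). The same
examples separate network coding from the cut-set bound by a factor
$\Omega(\log m)$ for layered multicast in undirected networks
(Corollary~\ref{cor:multicast}). The earlier separations that we know
of in undirected networks are constant factors, for one multicast
session \cite{LiLiLau09} and for several unicast sessions
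\cite{HKL06}.

The protocols are a direct adaptation of the layering method in
survivable network design, due to Goemans and Bertsimas \cite{GoeBer93}
and Agrawal, Klein and Ravi \cite{AKR95}. The sum in
Theorem~\ref{thm:region} comes from that method. The examples
generalize the diamond graphs, which give a logarithmic lower bound
for on-line Steiner trees \cite{ImaWax91}. What is new is the converse
for general protocols. Round-by-round accounting is standard in secret
key converses \cite{AhlCsi93}, \cite{GohAna10}, and has been used to
capture causality in network coding \cite{HKNW07}. Here we count only
the rounds whose speaker lies between two given cuts. The resulting
quantity telescopes both along a chain of cuts and across the scales
of the network.

\section{Preliminaries}

There are $m\geq 2$ terminals. Terminals $i$ and $j$ observe $n$
i.i.d.\ repetitions of finite-valued variables $Y_{i,j}$ and
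$Y_{j,i}$, respectively. The pairs $(Y_{i,j},Y_{j,i})$, $i<j$, are
mutually independent. We represent the network by an undirected graph
in which the edge $e=\{i,j\}$ has weight $c_e=I(Y_{i,j};Y_{j,i})$.
Edges of weight zero are omitted. For a set $S$ of nodes, $\delta(S)$
is the set of edges with exactly one end in $S$.

The {\it pair capacity} $\lambda(s,t)$ is the least weight of a set
$\delta(S)$ with $s\in S$ and $t\notin S$. It equals the maximal
$s$--$t$ flow, and it is the secret key capacity of $s$ and $t$ when
they are designated in advance \cite{YeRez07}. From the definition,
\begin{equation}
\lambda(s,t)\geq\min\{\lambda(s,w),\lambda(w,t)\}.
\label{eq:ultra}
\end{equation}

Each terminal may also use an independent, finite-valued private
random variable. Let $V_i$ consist of this variable and the
observations of terminal $i$, and let $V_S=(V_i:i\in S)$. A protocol
has two stages.

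In the {\it first stage}, the terminals speak in a fixed order, each
as often as desired. The public message $F_r$ of round $r$ is a
function of the speaker's $V_i$ and of
$F^{r-1}=(F_1,\ldots,F_{r-1})$. Let $F$ denote all these messages.

In the {\it second stage}, a pair $\{s,t\}$ is designated. These two
terminals alone exchange further public messages $F'$. They then
compute $K$ and $K'$, respectively, with values in a finite set
$\mathcal K$.

A family of rates $(R_{s,t})$ is {\it achievable} if, for every
$\epsilon>0$ and all large $n$, there is one first stage after which
every pair has a second stage with
\begin{gather*}
\log_2|\mathcal K|\geq n(R_{s,t}-\epsilon),\qquad
\Pr(K\neq K')\leq\epsilon,\\
H(K|F,F')\geq\log_2|\mathcal K|-\epsilon .
\end{gather*}
As in \cite{YeRez07}, the eavesdropper sees only the public messages,
and the key need not be hidden from the helpers. The {\it loss factor}
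$\rho$ of a network is the infimum of the numbers $\beta\geq1$ for
which the rates $\lambda(s,t)/\beta$ are achievable.

A message sent by $s$ or $t$ cannot increase the mutual information
of $V_s$ and $V_t$ given the public messages. Hence
$I(V_s;V_t|F)\geq I(K;K'|F,F')$, and Fano's inequality gives
\begin{equation}
I(V_s;V_t|F)\geq(1-\epsilon)\,n(R_{s,t}-\epsilon)-1-\epsilon .
\label{eq:fano}
\end{equation}
This is the only property of the second stage that we use.

\section{A Series-Parallel Network}

In this section, we prove an inequality for nested cuts. Then we
construct a family of networks and bound the rates achievable in them.

Throughout the section, $Y_{i,j}=Y_{j,i}$. Thus each edge $e$ carries
a variable of entropy $nc_e$ that is known at both its ends, and these
variables are independent. Inside an information quantity, a set of
edges stands for the variables on those edges, and $AB$ stands for
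$A\cup B$. Fix any first stage, and put
\[
\iota_r(E)=I(E;F_r|F^{r-1}).
\]
This is nonnegative and nondecreasing in the edge set $E$, and
\begin{equation}
H(E|F)=H(E)-\sum_r\iota_r(E).
\label{eq:rounds}
\end{equation}
The first lemma is the usual rectangle property of protocols.

\begin{lemma}\label{lem:sep}
Let $S$ be a set of nodes, and let $E\supseteq\delta(S)$ be a set of
edges.

i). For every $r$, $V_S$ and $V_{S^c}$ are independent given
$(E,F^r)$.

ii). If the speaker of round $r$ is in $S$, and no edge of $E'$ has
both ends in $S$, then $\iota_r(EE')=\iota_r(E)$.
\end{lemma}

\begin{IEEEproof}
Given the variables on $\delta(S)$, the variables $V_S$ and $V_{S^c}$
are independent. The indicator of an event $\{F^r=f\}$ is the product
of a function of $V_S$ and a function of $V_{S^c}$. So is the
indicator that the remaining edges of $E$ take given values.
Conditioning on such events preserves independence, which proves i).
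In ii), $F_r$ is a function of $(V_S,F^{r-1})$ and $E'$ is a function
of $V_{S^c}$. Hence $I(E';F_r|E,F^{r-1})=0$.
\end{IEEEproof}

A {\it two-ended subnetwork} $N$ is a subgraph with a left end $u$ and
a right end $v$, such that every edge at any other node of $N$ belongs
to $N$. These other nodes form the {\it interior} of $N$. A subset $S$
of the interior defines a {\it cut} of $N$, consisting of the edges of
$N$ with exactly one end in $S\cup\{u\}$. The empty set and the whole
interior define the cuts $N^-$ and $N^+$. We put
$\partial N=N^-\cup N^+$.

If cuts $A$ and $B$ are defined by sets $S\subseteq T$, we write
$A\preceq B$ and say that the nodes of $T\setminus S$ lie {\it
between} $A$ and $B$. Note that
$\delta(T\setminus S)\subseteq A\cup B$. Moreover, if $C\preceq A$ or
$B\preceq C$, then no edge of $C$ has both ends between $A$ and $B$.
Define
\begin{align*}
\phi_r(A,B)&=\iota_r(AB)-\iota_r(A)-\iota_r(B),\\
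D(A,B)&=H(A\cap B)+{\sum_r}'\,\phi_r(A,B),
\end{align*}
where the primed sum runs over the rounds whose speaker lies between
$A$ and $B$. By (\ref{eq:rounds}), summing over all rounds would give
$I(A;B|F)$. Thus $D(A,B)$ leaves out the changes in correlation that
are caused from outside. It may be negative. We abbreviate
$D(N^-,N^+)$ to $D(N)$.

\begin{lemma}\label{lem:three}
If $A\preceq B\preceq C$, then
\begin{align}
I(B;C|A,F)&\leq D(B,C)-D(A,C),\label{eq:three}\\
I(B;A|C,F)&\leq D(A,B)-D(A,C).\label{eq:mirror}
\end{align}
In particular, $D$ cannot increase when its two cuts are moved apart.
\end{lemma}

\begin{IEEEproof}
By (\ref{eq:rounds}), the left side of (\ref{eq:three}) equals
$I(B;C|A)+\sum_r\psi_r$, where
\[
\psi_r=\iota_r(A)+\iota_r(ABC)-\iota_r(AB)-\iota_r(AC).
\]
Since the cuts are nested, $A\cap C\subseteq B$. Since the edge
variables are independent, it follows that
\[
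I(B;C|A)=H(B\cap C)-H(A\cap C).
\]
We bound $\psi_r$ according to the position of the speaker, using
Lemma~\ref{lem:sep}~ii) in each case.

If the speaker is between $B$ and $C$, then
$\iota_r(ABC)=\iota_r(BC)$. As $\iota_r(AB)\geq\iota_r(B)$, we get
\[
\psi_r\leq\phi_r(B,C)-\phi_r(A,C).
\]
If the speaker is between $A$ and $B$, then
$\iota_r(ABC)=\iota_r(AB)$, so
\[
\psi_r=\iota_r(A)-\iota_r(AC)\leq-\phi_r(A,C).
\]
Otherwise, the speaker belongs to the set of all nodes of the network
that are not between $A$ and $C$. Every edge of $B\setminus(A\cup C)$
has an end outside this set. Hence $\iota_r(ABC)=\iota_r(AC)$ and
\[
\psi_r=\iota_r(A)-\iota_r(AB)\leq0 .
\]
Adding these bounds gives (\ref{eq:three}). Exchanging left and right
gives (\ref{eq:mirror}).
\end{IEEEproof}

We now construct the networks. Fix an integer $\ell\geq2$ and values
$0<\lambda_1<\cdots<\lambda_k$ such that
$b_j=\lambda_{j+1}/\lambda_j$ is an integer for each $j<k$. Put
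$b_k=2$. Let $N_0$ be one edge of weight $\lambda_1/2$. For
$j=1,\ldots,k$, proceed as follows.
\begin{itemize}
\item A {\it level-$j$ chain} consists of $\ell$ copies of $N_{j-1}$
in series. The copies are its {\it blocks}. The $\ell-1$ nodes where
consecutive blocks meet are its {\it junctions}, and they have
level~$j$.
\item $N_j$ consists of $b_j$ level-$j$ chains in parallel, all with
the same two ends.
\end{itemize}
The network $G_\ell$ is $N_k$. Its two ends $s_0$ and $t_0$ are
assigned level~$k$.

\begin{lemma}\label{lem:cap}
In $G_\ell$, two nodes of levels $i\leq j$ have pair capacity
$\lambda_i$.
\end{lemma}

\begin{IEEEproof}
By induction, each end cut of $N_{j-1}$ has weight $\lambda_j/2$, and
$N_{j-1}$ carries a flow of this value between its ends. The edges at
a node of level $j$ therefore have total weight $\lambda_j$, which
gives the upper bound.

A junction of level $j$ can send a flow $\lambda_j$ to the left end of
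its copy of $N_j$. Half goes left along its own chain. The other half
goes right and returns along another chain. This left end has a higher
level if $j<k$, and is $s_0$ if $j=k$. Also
$\lambda(s_0,t_0)=\lambda_k$. Repeated use of (\ref{eq:ultra}) gives
the lower bound.
\end{IEEEproof}

Below, $P$ denotes a chain with blocks $M_1,\ldots,M_\ell$ and
junctions $w_1,\ldots,w_{\ell-1}$, listed from left to right. A cut of
$M_i$ is regarded as a cut of $P$ by adding to its defining set all
the interior nodes of $P$ to its left. Likewise, $N$ denotes a copy of
some $N_j$, $j\geq1$, with chains $P_1,\ldots,P_b$.

\begin{lemma}\label{lem:D}
We have $D(P)\leq D(M_i)$ for every $i$, and
$D(N)\leq\sum_{a=1}^bD(P_a)$. Furthermore, $D(G_\ell)\geq0$.
\end{lemma}

\begin{IEEEproof}
The first claim follows from Lemma~\ref{lem:three}, since
$P^-\preceq M_i^-\preceq M_i^+\preceq P^+$.

For the second, note that $N^-\cap N^+$ is empty, and that the
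interiors of the chains partition the interior of $N$. If the speaker
of round $r$ is interior to $P_a$, then
$\iota_r(\partial N)=\iota_r(\partial P_a)$ by Lemma~\ref{lem:sep},
while $\iota_r(N^\pm)\geq\iota_r(P_a^\pm)$. So
$\phi_r(N^-,N^+)\leq\phi_r(P_a^-,P_a^+)$, and we sum over $r$.

Finally, let $N=G_\ell$. If $s_0$ speaks in round $r$, then
$\iota_r(\partial N)=\iota_r(N^-)$, so $\phi_r(N^-,N^+)\leq0$. The
same conclusion holds for $t_0$. These are the only rounds omitted
from $D(N)$, so $D(N)\geq I(N^-;N^+|F)\geq0$.
\end{IEEEproof}

Next, we define a {\it random cut} of each block and each chain. For a
single edge, it is that edge. For a chain $P$, choose $i$ uniformly
from $\{1,\ldots,\ell\}$ and take a random cut of $M_i$. We associate
with this choice the junction $w=w_{\min\{i,\ell-1\}}$, which is an
end of $M_i$. For $N$, take the union of independent random cuts of
its chains. Set
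\begin{align*}
W(Q)&=\mathbb E\,I(C;\partial Q|F),\\
\Gamma(P)&=\mathbb E\,I(V_w;\partial P|C,F),
\end{align*}
where $Q$ is any of these subnetworks. Here each mutual information is
computed for a fixed choice of the cut $C$ and the junction $w$, and
$\mathbb E$ averages over that choice.

The quantity $W$ measures what a cut knows about the outside, and
$\Gamma$ measures what a neighboring junction knows in addition. The
next lemma shows that correlation between parallel chains must be paid
for by a decrease in $W$ or by a decrease in $D$.

\begin{lemma}\label{lem:W}
Every chain satisfies
\begin{align}
W(P)&\leq\frac1\ell\sum_{i=1}^\ell W(M_i),\label{eq:series}\\
\Gamma(P)&\leq\frac{D(M_1)+D(M_\ell)-2D(P)}{\ell}.\label{eq:gamma}
\end{align}
Suppose that $I(V_w;V_{w'}|F)\geq J$ whenever $w$ and $w'$ are
junctions of two different chains among $P_1,\ldots,P_b$. Then
\begin{align}
W(N)&\leq\sum_{a=1}^b\big[W(P_a)+\Gamma(P_a)\big]-(b-1)J,
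\label{eq:parallel}\\
J&\leq W(P_a)+\Gamma(P_a),\qquad 1\leq a\leq b.\label{eq:top}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $C$ be a cut of $M_i$. By Lemma~\ref{lem:sep}, applied to the
interior of $M_i$, the cut $C$ is independent of $\partial P$ given
$(\partial M_i,F)$. (This is trivial if $M_i$ is a single edge.) Hence
$I(C;\partial P|F)\leq I(C;\partial M_i|F)$, which gives
(\ref{eq:series}).

For (\ref{eq:gamma}), first let $i<\ell$ and put $B=M_{i+1}^-$. Then
$M_i^-\preceq C\preceq B\preceq P^+$, and $w_i$ lies between $C$ and
$B$. Apply Lemma~\ref{lem:sep} to the nodes between $C$ and $B$. It
shows that $V_{w_i}$ is independent of $\partial P$ given $(C,B,F)$.
Apply it again to the nodes between $C$ and $P^+$. It shows that $B$
is independent of $P^-$ given $(C,P^+,F)$. Therefore
\begin{align*}
I(V_{w_i};\partial P|C,F)&\leq I(B;\partial P|C,F)\\
&=I(B;P^+|C,F)\\
&\leq D(B,P^+)-D(C,P^+)\\
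&\leq D(M_{i+1}^-,P^+)-D(M_i^-,P^+),
\end{align*}
where the last two steps use Lemma~\ref{lem:three}. The final
expression does not depend on $C$. Its sum over $i<\ell$ is
$D(M_\ell)-D(P)$. For $i=\ell$, the same argument with left and right
exchanged gives
\begin{align*}
I(V_{w_{\ell-1}};\partial P|C,F)&\leq D(P^-,M_{\ell-1}^+)-D(P)\\
&\leq D(M_1)-D(P).
\end{align*}
Averaging over $i$ proves (\ref{eq:gamma}).

Now fix a cut $C_a$ and its associated junction $z_a$ in each chain
$P_a$, and let $T_a=(C_a,V_{z_a})$. This variable is known to the
interior nodes of $P_a$. By Lemma~\ref{lem:sep}, it is independent of
$\partial N$ and all the other $T_{a'}$ together, given
$(\partial P_a,F)$. Thus
\[
H(T_1,\ldots,T_b|\partial N,F)=\sum_aH(T_a|\partial P_a,F).
\]
Since $I(T_a;T_{a-1}|F)\geq J$ for $a\geq2$, the chain rule gives
\[
H(T_1,\ldots,T_b|F)\leq\sum_aH(T_a|F)-(b-1)J.
\]
Subtracting, and using that $C_a$ is part of $T_a$, we obtain
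\[
I(C_1\cdots C_b;\partial N|F)
\leq\sum_aI(T_a;\partial P_a|F)-(b-1)J.
\]
The average of $I(T_a;\partial P_a|F)$ is $W(P_a)+\Gamma(P_a)$, so
(\ref{eq:parallel}) follows. For $a'\neq a$, the same conditional
independence gives
$J\leq I(T_a;T_{a'}|F)\leq I(T_a;\partial P_a|F)$, and
(\ref{eq:top}) follows.
\end{IEEEproof}

We can now bound the key rates. From here on, $R_0=\lambda_0=0$.

\begin{proposition}\label{prop:converse}
Suppose that in $G_\ell$ it is achievable to give rate $R_j$ to every
pair of capacity $\lambda_j$, for $1\leq j\leq k$. Then
\begin{equation}
\sum_{j=1}^k\frac{R_j-R_{j-1}}{\lambda_j}
\leq\frac12+\min\Big\{\frac12,\frac k\ell\Big\}.
\label{eq:converse}
\end{equation}
\end{proposition}

\begin{IEEEproof}
Let $\bar W_j$, $\bar\Gamma_j$ and $\bar D_j$ be the averages of $W$,
$\Gamma$ and $D$ over all level-$j$ chains, each divided by
$n\lambda_j/2$. Put $\bar D_0=1$. A single edge has $D=n\lambda_1/2$
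and $W\leq n\lambda_1/2$.

We first bound $\sum_j\bar\Gamma_j$. Every difference $D(M_i)-D(P)$ is
nonnegative, so (\ref{eq:gamma}) implies
\[
\Gamma(P)\leq\frac1\ell\sum_{i=1}^\ell D(M_i)-D(P).
\]
By Lemma~\ref{lem:D}, the average of $D$ over the blocks of level-$j$
chains is at most $\bar D_{j-1}n\lambda_j/2$. Hence
$0\leq\bar\Gamma_j\leq\bar D_{j-1}-\bar D_j$. Lemma~\ref{lem:D} also
gives $\bar D_k\geq0$. It follows that $\sum_j\bar\Gamma_j\leq1$, and
that every $\bar D_j$ is nonnegative. By induction from the same
lemma, each block of a level-$j$ chain has $D\leq n\lambda_j/2$. So
(\ref{eq:gamma}) also gives
$\bar\Gamma_j\leq(2-2\bar D_j)/\ell\leq2/\ell$. Altogether,
\begin{equation}
\sum_{j=1}^k\bar\Gamma_j\leq\min\{1,2k/\ell\}.
\label{eq:errors}
\end{equation}

Let $J_j$ be the least value of $I(V_w;V_{w'}|F)$ over distinct nodes
$w,w'$ of level $j$. We have $\bar W_1\leq1$. For $j<k$,
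(\ref{eq:series}) and (\ref{eq:parallel}) give
\[
\bar W_{j+1}\leq\bar W_j+\bar\Gamma_j-\frac{2J_j}{n}
\Big(\frac1{\lambda_j}-\frac1{\lambda_{j+1}}\Big).
\]
By (\ref{eq:top}), $2J_k/(n\lambda_k)\leq\bar W_k+\bar\Gamma_k$.
Adding these inequalities, with $1/\lambda_{k+1}$ read as zero, we get
\[
\sum_{j=1}^k\frac{J_j}{n}
\Big(\frac1{\lambda_j}-\frac1{\lambda_{j+1}}\Big)
\leq\frac12+\frac12\sum_{j=1}^k\bar\Gamma_j .
\]
Bound the right side by (\ref{eq:errors}). The coefficients on the
left are positive. By Lemma~\ref{lem:cap} and (\ref{eq:fano}), we may
therefore replace $J_j/n$ by $R_j$ as $n\to\infty$ and $\epsilon\to0$.
Summation by parts gives (\ref{eq:converse}).
\end{IEEEproof}

\section{The Case of $k$ Pair Capacities}

We now return to general pair-wise independent networks. After
recalling a result on forests, we describe a protocol that uses only
pair-wise keys and one-time pads. We then show that it meets the bound
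(\ref{eq:converse}) as $\ell\to\infty$.

Fix $\tau>0$. By (\ref{eq:ultra}), the nodes fall into classes, with
$s$ and $t$ in the same class exactly when $\lambda(s,t)\geq\tau$. A
{\it $\tau$-forest} is a forest in which each class lies within one
tree. A {\it $\tau$-cover} is a nonnegative vector $x$ on the edges
with $\sum_{e\in\delta(S)}x_e\geq1$ for every set $S$ that splits a
class. For example, $x_e=c_e/\tau$ is a $\tau$-cover.

The Steiner forest theorem of \cite{AKR95}, \cite{GoeWil95} states
that, for every $\tau$-cover $x$ and all edge costs $a_e\geq0$, some
$\tau$-forest has cost at most $2\sum_ea_ex_e$. By the separating
hyperplane theorem (cf.\ \cite{CarVem02}), there is then a
distribution on $\tau$-forests under which each edge $e$ appears with
probability at most $2x_e$.

Let $0<\lambda_1<\cdots<\lambda_k$ and $0\leq R_1\leq\cdots\leq R_k$.
Suppose that we have $\lambda_j$-covers $x^j$ such that
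\begin{equation}
2\sum_{j=1}^k(R_j-R_{j-1})\,x^j_e\leq c_e
\quad\text{for every edge }e.
\label{eq:load}
\end{equation}

\noindent{\bf Layered Key Algorithm}:

{\bf Step 1}. On each edge $e$, generate a pair-wise secret key of
$nc_e-o(n)$ bits by the methods of \cite{Mau93}, \cite{AhlCsi93},
\cite{CsiNar04}.

{\bf Step 2}. For each $j$, list $n(R_j-R_{j-1})-o(n)$
$\lambda_j$-forests, in the proportions of the distribution obtained
from $x^j$. Give each forest one unused key bit on each of its edges.
By (\ref{eq:load}), there are enough bits.

{\bf Step 3}. In every tree of every listed forest, select the bit of
one edge and relay it through the tree, using the other bits as
one-time pads. This is the single bit algorithm of \cite{YeRez07}.
$\hfill\Box$

\begin{proposition}\label{prop:direct}
Under (\ref{eq:load}), the algorithm gives every pair with
$\lambda(s,t)\geq\lambda_j$ a secret key of rate $R_j$, with no
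transmissions in the second stage.
\end{proposition}

\begin{IEEEproof}
In each forest of layers $1,\ldots,j$, one tree contains both $s$ and
$t$. The key consists of the selected bits of these trees. Suppose
first that the pair-wise keys are perfect. Every transmission in
Step~3 is masked by a pad that is used once and is not a selected bit.
So the selected bits are uniform and independent of all transmissions.
At any rates below the $c_e$, the keys of Step~1 can be made
exponentially close in $n$ to perfect keys in variational distance
\cite{CsiNar04}. The error probability and the entropy deficit of the
final key then also tend to zero.
\end{IEEEproof}

Say that $(R_1,\ldots,R_k)$ is {\it guaranteed} if, in every network
whose positive pair capacities belong to
$\{\lambda_1,\ldots,\lambda_k\}$, it is achievable to give rate $R_j$
to every pair of capacity $\lambda_j$, for all $j$.

\begin{theorem}\label{thm:region}
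Let $0<\lambda_1<\cdots<\lambda_k$ and $0\leq R_1\leq\cdots\leq R_k$.
The vector $(R_1,\ldots,R_k)$ is guaranteed if
\begin{equation}
\sum_{j=1}^k\frac{R_j-R_{j-1}}{\lambda_j}\leq\frac12 .
\label{eq:region}
\end{equation}
If every ratio $\lambda_{j+1}/\lambda_j$ is an integer, then
(\ref{eq:region}) is also necessary, even among series-parallel
networks.
\end{theorem}

\begin{IEEEproof}
With $x^j_e=c_e/\lambda_j$, condition (\ref{eq:region}) implies
(\ref{eq:load}). For necessity, apply Lemma~\ref{lem:cap} and
Proposition~\ref{prop:converse} to $G_\ell$, and let $\ell\to\infty$.
\end{IEEEproof}

\begin{corollary}\label{cor:2k}
Over all networks with at most $k$ distinct positive pair capacities,
the supremum of the loss factor is $2k$.
\end{corollary}

\begin{IEEEproof}
For $R_j=\lambda_j/\beta$, condition (\ref{eq:region}) reads
\[
\beta\geq2\sum_{j=1}^k\Big(1-\frac{\lambda_{j-1}}{\lambda_j}\Big).
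\]
The right side is at most $2k$. For $\lambda_j=b^j$ with an integer
$b\geq2$, it equals $2k-2(k-1)/b$, and the condition is necessary. Let
$b\to\infty$.
\end{IEEEproof}

In the worst case, then, nothing improves on dividing every link into
$k$ equal shares and packing forests separately in each share.

\begin{example}
For $k=1$ and $\lambda_1=2$, the network $G_\ell$ is a ring of $2\ell$
edges of weight 1. A pair named in advance obtains rate 2. If the
helpers speak first, no rate above $1+2/\ell$ can be promised to all
pairs. A single key for the whole ring already has rate 1. On a long
ring, preparing different keys for different pairs therefore adds
almost nothing to the rate that all pairs can be promised.
\end{example}

\section{The Case of $m$ Terminals}

A network with $m$ terminals can have $m-1$ distinct pair capacities,
spread over an arbitrarily wide range. In this section, we show that
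the worst-case loss is nevertheless logarithmic in $m$. For the
example we need short chains, and so we use the part of
(\ref{eq:converse}) that does not depend on $\ell$.

\begin{theorem}\label{thm:log}
Every pair-wise independent network with $m\geq2$ terminals has
$\rho\leq8\ln m$. For every $m\geq2$, some such network has
$\rho\geq\frac14\log_2m$.
\end{theorem}

\begin{IEEEproof}
We start with the example. Since $\rho\geq1$, we may assume $m\geq4$.
Take $k=\lfloor\log_4m\rfloor$, $\ell=2$ and $\lambda_j=2^j$. Then
$G_2$ is the diamond graph with $4^k$ edges of weight 1 and
$(2\cdot4^k+4)/3\leq m$ nodes. Add terminals with constant
observations until there are $m$. They are of no help, since $s_0$ can
simulate them. For $R_j=\lambda_j/\beta$, the left side of
(\ref{eq:converse}) is $(k+1)/(2\beta)$ and the right side is 1. Hence
\[
\rho\geq\frac{k+1}{2}\geq\frac14\log_2m .
\]

Now consider any network. For $\tau>0$, put
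\[
x_e(\tau)=
\begin{cases}
\min\{1,2c_e/\tau\},&\tau\leq m^2c_e/2,\\
0,&\text{otherwise.}
\end{cases}
\]
This is a $\tau$-cover. Indeed, if $S$ splits a class, then
$\delta(S)$ has weight at least $\tau$ and at most $m^2/4$ edges. Its
edges with $c_e<2\tau/m^2$ weigh at most $\tau/2$ in total. The
others weigh at least $\tau/2$, so their values $x_e(\tau)$ sum to at
least 1.

Let $\lambda_1<\cdots<\lambda_k$ be the positive pair capacities. Take
$x^j=x(\lambda_j)$ and $R_j=\lambda_j/\beta$. Since $x_e(\tau)$ is
nonincreasing in $\tau$, the left side of (\ref{eq:load}) is at most
\[
\frac2\beta\int_0^\infty x_e(\tau)\,d\tau
=\frac{4c_e}{\beta}\Big(1+2\ln\frac m2\Big)
\leq\frac{8c_e\ln m}{\beta}.
\]
So Proposition~\ref{prop:direct} applies with $\beta=8\ln m$.
\end{IEEEproof}

\begin{example}
In $G_\ell$, the unbounded loss disappears if $s_0$ may also speak in
the second stage. The edges of $G_\ell$ split into edge-disjoint paths
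from $s_0$ to $t_0$, and a node of level $j$ lies on at least
$\lambda_j/\lambda_1$ of them. In the first stage, each path generates
a key of rate $\lambda_1/2$ that is known to all its nodes, including
$s_0$. Let $\{s,t\}$ be designated, with $s$ on no more paths than
$t$. Terminal $s_0$ matches each path through $s$ but not $t$ with a
different path through $t$ but not $s$, and publishes the XOR of the
two keys. Now $t$ knows all the path keys of $s$, and these remain
secret. Their total rate is at least $\lambda(s,t)/2$.
\end{example}

\section{The Layered Multicast Case}

Finally, we apply the converse to a problem without secrecy. A source
node $s_0$ of an undirected graph holds $k$ independent uniform
messages, called layers. The first $j$ layers have total rate $R_j$.
Given thresholds $0<\lambda_1<\cdots<\lambda_k$, every node $t$ with
$\lambda(s_0,t)\geq\lambda_j$ must decode the first $j$ layers, with
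error probability tending to zero. A network code sends bits according
to a fixed schedule, at most $nc_e$ of them over edge $e$ in the two
directions together. Each bit is an arbitrary function of what its
sender knows at that time.

The cut-set bound permits $R_j=\lambda_j$ for all $j$ at once. Indeed,
if the first $j$ layers must cross a cut, that cut has weight at least
$\lambda_j$.

\begin{corollary}\label{cor:multicast}
i). If every ratio $\lambda_{j+1}/\lambda_j$ is an integer, then the
rates $R_1\leq\cdots\leq R_k$ can be attained by network coding in
every undirected graph if and only if (\ref{eq:region}) holds.

ii). For every $m\geq4$, there is a series-parallel graph with at most
$m$ nodes and unit weights, and a choice of source and thresholds, in
which no network code attains the rates $R_j=\alpha\lambda_j$ with
$\alpha>4/\log_2m$.
\end{corollary}

\begin{IEEEproof}
Under (\ref{eq:region}), route layer $j$ along the trees that contain
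$s_0$ in the $\lambda_j$-forests of Step~2. Conversely, take a network
code on $G_\ell$. In the corresponding pair-wise independent network,
let $s_0$ draw the layers at random. Run the code over the public
channel, encrypting every bit with a fresh bit of the pair-wise key on
its edge. The transmissions are nearly independent of the layers, as
in Proposition~\ref{prop:direct}. By Lemma~\ref{lem:cap}, every pair
of capacity $\lambda_j$ now shares the first $j$ layers as a secret
key. Hence (\ref{eq:converse}) holds. Letting $\ell\to\infty$ proves
i), and the diamond graph of Theorem~\ref{thm:log} proves ii).
\end{IEEEproof}

Corollary~\ref{cor:multicast} concerns layers with many receivers, and
makes no claim about multiple unicast sessions. For secret keys, we
have not determined the leading constant in Theorem~\ref{thm:log}, or
the guaranteed rates when the pair capacities do not divide one
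another. We also do not know whether one suitably chosen helper in the
second stage always keeps the loss bounded, as it does in Example~2.

\end{document}
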